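# The Morse Index of the Bethe Free Energy and Disjoint Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to an absolute constant factor, how many negative eigenvalues the Hessian of the Bethe free energy of a binary pairwise model can have on a given graph. The answer is the maximum number of vertex-disjoint connected subgraphs that each contain two independent cycles. No assumption is made on the degrees, or on the signs and strengths of the interactions. The theorem bounds the Morse index of every fixed point of Loopy Belief Propagation (LBP), and removes a logarithmic factor that is unavoidable in bounds obtained by deleting vertices. We apply it to graphs without short cycles, and to the eigenvalues of a weighted graph that lie beyond the spectrum of its universal cover.

## 1 Introduction

Belief propagation [1] computes exact marginals on trees, and its application to general graphs, Loopy Belief Propagation (LBP), is a standard approximation. Its fixed points are the stationary points of the Bethe free energy [2], so the curvature of this function governs much of the behavior of the algorithm.

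Watanabe and Fukumizu [3] expressed the determinant of the Hessian of the Bethe free energy by the edge zeta function. They deduced that the function is convex on a connected graph exactly when the graph has at most one cycle. They also showed that the signs of the determinant at the fixed points, if nonzero, sum to one. Such a sign gives only the parity of the *Morse index*, the number of negative eigenvalues. This leaves a basic question: how large can the Morse index be on a given graph?

This paper answers the question up to a constant factor. Let $\nu_2(G)$ be the maximum number of vertex-disjoint connected subgraphs of $G$ with at least two independent cycles each. By [3], each such subgraph can carry one negative direction. We prove that the Hessian never has more than $C\nu_2(G)$ nonpositive eigenvalues, where $C$ is an absolute constant.

The closest earlier results are due to Watanabe [4, 5]. The Morse index is at most the number $\mathrm{del}(G)$ of vertices that must be deleted to leave at most one cycle in each component. This follows from [4, Section 2.1], and [5, Theorem 4(c)] states the Gaussian counterpart. For attractive models with $\nu_2(G)\le 1$, the index is at most one [4, Section 4.1]. As in the Erdős–Pósa theorem [6], $\mathrm{del}(G)$ can be of order $\nu_2\log\nu_2$, so a linear bound needs more than deletion. We supplement deletion by a small potential spread over many vertices. Negative eigenvalues of the Hessian with uniform weights are also used to count communities in random graphs [7, 8, 9]. Our bound holds for all graphs and all weights.

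As a first application, we show that the index is $O(N/g)$ on a graph with $N$ vertices and girth $g$, and that this order is optimal.

Second, we show that any symmetric matrix supported on $G$ has only $O(\nu_2(G))$ eigenvalues outside the convex hull of the spectrum of its lift to the universal cover. This gives a quantitative form of the known distinction between graphs with one cycle and graphs with several [10, 11]. It is also a graph analogue of the Otal–Rosas bound on small eigenvalues of hyperbolic surfaces [12].

## 2 The Bethe free energy and its Hessian

Let $G=(V,E)$ be a finite simple graph with $N$ vertices and degrees $d_i$. We consider distributions on $\{\pm1\}^V$ proportional to $\exp(\sum_{ij\in E}J_{ij}x_ix_j+\sum_i h_ix_i)$. Pseudomarginals are written as
$$b_i(x_i)=\tfrac12(1+m_ix_i),\qquad b_{ij}(x_i,x_j)=\tfrac14(1+m_ix_i+m_jx_j+\chi_{ij}x_ix_j),$$
and $L(G)$ is the set of $q=\{m_i,\chi_{ij}\}$ for which they are all positive. The Bethe free energy is
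$$F(q)=-\sum_{ij}J_{ij}\chi_{ij}-\sum_ih_im_i+\sum_{ij}\sum_{x_i,x_j}b_{ij}\log b_{ij}+\sum_i(1-d_i)\sum_{x_i}b_i\log b_i .$$
The interactions enter only through the linear terms. Hence $\nabla^2F$ is independent of them, and every $q\in L(G)$ is an LBP fixed point of some model.

For a real symmetric matrix $X$, let $n_-(X)$ be the number of negative eigenvalues and $n(X)$ the number of nonpositive ones. We study
$$\mathrm{ind}(G):=\max_{q\in L(G)}n_-(\nabla^2F(q)),$$
the largest Morse index of a fixed point of any model on $G$.

For $\beta\in(-1,1)^E$, define the $N\times N$ matrix
$$H_G(\beta):=I+\sum_{e\in E}H_e,\qquad y^TH_ey:=\frac{\beta_e^2(y_i^2+y_j^2)-2\beta_ey_iy_j}{1-\beta_e^2}\quad(e=ij).$$
We omit $G$ or $\beta$ when it is clear. We use two facts from [3].

* Let $\beta_{ij}=(\chi_{ij}-m_im_j)/\sqrt{(1-m_i^2)(1-m_j^2)}$. Then $\nabla^2F$ is congruent to the direct sum of $H(\beta)$ and a positive diagonal matrix [3, proof of Theorem 3]. Thus $n$ and $n_-$ agree for $\nabla^2F$ and $H(\beta)$. Every $\beta$ occurs, by taking $m=0$ and $\chi=\beta$.
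* If each component of $G$ has at most one cycle, then $H(\beta)$ is positive definite [3, Section 4].

For $S\subset V$, the principal submatrix of $H_G$ on $V\setminus S$ is $H_{G-S}$ plus a nonnegative diagonal matrix. By interlacing,
$$n(H_G)\le |S|+n(H_{G-S}).\tag{1}$$

## 3 Morse index and disjoint cycles

### 3.1 Main theorem

Let $\nu_1(G)$ be the maximum number of vertex-disjoint cycles, and let $\nu_2(G)$ be as in the introduction. The letters $C,C_0,C_1$ denote absolute constants.

**Theorem 1 (Main theorem).** *At every point of $L(G)$ we have $n(\nabla^2F)\le C\nu_2(G)$. Moreover,*
$$\nu_2(G)\le \mathrm{ind}(G)\le C\,\nu_2(G).$$

The constant cannot be smaller than two.

**Example 1.** Replace each edge of the complete graph $K_k$ by $l\ge3$ paths of length two. Every cycle contains two original vertices, so $\nu_2\le k/2$. Put $t=2/l$, and give the two edges of each path the values $\beta=\sqrt t$ and $\beta=-\sqrt t$. Eliminating the middle vertices leaves a $k\times k$ matrix with diagonal entries $1+(k-1)lt^2/(1-t^2)$ and off-diagonal entries $lt/(1-t^2)$. These tend to $1$ and $2$ as $l\to\infty$. Hence $\mathrm{ind}\ge k-1$ for large $l$.

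### 3.2 Clusters and masses

We call $s_e:=1-\beta_e^2\in(0,1]$ the *length* of $e$. The length of a path is the sum of the lengths of its edges. A *cluster decomposition* of $(G,\beta)$ is a spanning forest of rooted trees, called *clusters*, with the following two properties. Edges outside the forest are called *links*.

* **(C1)** The forest path from any vertex to its root has length less than $1/2$.
* **(C2)** Every path of $G$ containing six links has length at least $1/6$.

Given *masses* $a_i\ge0$, let $A(i)$ be the total mass of $i$ and its descendants, and put $w(i):=\min\{1,\sqrt{A(i)}\}$. The *top* of a forest path is its vertex nearest to the root. Removing the links from a cycle $\gamma$ leaves forest paths, possibly single vertices, which we call the *pieces* of $\gamma$. The *weight* of $\gamma$ is the sum of $w(\mathrm{top}\,\sigma)$ over its pieces $\sigma$.

The analytic part of Theorem 1 is the following bound.

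**Theorem 2.** *Suppose that $(G,\beta)$ has a cluster decomposition, with masses for which every cycle has weight at least $402$. Then $n(H)\le C_0\sum_ia_i$.*

The square root in $w$ is essential. With it, the total mass required is governed by the probability that two random cycles intersect, and this probability is controlled by $\nu_1$.

To prove Theorem 2 we may assume that all masses are positive, by a limiting argument. Let $s(i)$ be the length of the edge from $i$ to its parent, with $s(i)=1$ at a root. Let $D$ be the diagonal matrix with entries $D_i=s(i)A(i)$. By (C1), $\operatorname{tr}D\le\frac32\sum_ia_i$. Define
$$\|y\|_*^2:=y^TDy+\sum_{\text{clusters }K}\ \max_{k\in K}A(k)y_k^2 .$$

**Lemma 1.** *Under the assumptions of Theorem 2, let $\lambda\ge1$ and $i\in V$. Let $e$ be a forest edge at $i$, or let $e$ be absent and $H_e=0$. There is $p\ge0$ such that*
$$\big|(H_ey)_i+(1+p)y_i\big|\le C_1\lambda^{-3/2}\sqrt p\,\|y\|_*$$
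*for every $y$ satisfying*
$$\|D^{-1/2}(H+\lambda D)y\|\le\lambda^{-1}\|D^{1/2}y\|.\tag{2}$$

Lemma 1 is proved in the supplementary material. We pass from it to a dimension bound by summing over an orthonormal basis, a device familiar from spectral geometry [13].

*Proof of Theorem 2.* For an integer $l\ge1$, let $W_l$ be the span of the solutions of $Hy=-\mu Dy$ with $\sqrt{l-1}\le\mu\le\sqrt l$. Then $n(H)\le\sum_l\dim W_l$. Fix $l$, and put $\lambda=\sqrt l$ and $\eta=C_1\lambda^{-3/2}$. Since $\sqrt l-\sqrt{l-1}\le1/\lambda$, every $y\in W_l$ satisfies (2). Lemma 1 with $e$ absent gives
$$|y_i|\le\eta\|y\|_*.\tag{3}$$

Next let $e=ij$ be a forest edge. Write $s=s_e$ and $\beta=\beta_e$, and suppose first that $\beta\ge0$. Applying Lemma 1 at both ends, we obtain
$$\frac{y_i-\beta y_j}{s}+p_iy_i=\xi_i,\qquad \frac{y_j-\beta y_i}{s}+p_jy_j=\xi_j,$$
where $|\xi_k|\le\eta\sqrt{p_k}\,\|y\|_*$ and $p_i,p_j$ do not depend on $y$. With $\Delta=1+p_i+p_j+sp_ip_j$, the solution satisfies
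$$y_i=\frac{(1+sp_j)\xi_i+\beta\xi_j}{\Delta},\qquad y_i-y_j=\frac{(1-\beta+sp_j)\xi_i-(1-\beta+sp_i)\xi_j}{\Delta}.$$
We have $1-\beta\le s$ and $\Delta\ge(1+p_i)(1+sp_j)$, and likewise with $i$ and $j$ exchanged. With $Q_e=1+\min(p_i,p_j)$ and $\varepsilon_e=1$, it follows that
$$|y_i-\varepsilon_ey_j|\le2\eta s_e\sqrt{Q_e}\,\|y\|_*,\qquad |y_i+\varepsilon_ey_j|\le\frac{4\eta}{\sqrt{Q_e}}\|y\|_*.\tag{4}$$
If $\beta<0$, the same calculation applied to $(y_i,-y_j)$ gives (4) with $\varepsilon_e=-1$.

Define a positive definite quadratic form by
$$U(y):=2y^TDy+\sum_{e=ij}A(i)\left[\frac{(y_i-\varepsilon_ey_j)^2}{s_eQ_e}+s_eQ_e(y_i+\varepsilon_ey_j)^2\right],$$
where the sum is over forest edges and $j$ is the parent of $i$. The bracket is at least $|y_i^2-y_j^2|$, and $A$ is nondecreasing toward the root. Telescoping along the path from a vertex to its root therefore gives $\|y\|_*^2\le U(y)$.

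Let $\{y^\alpha\}$ be a $U$-orthonormal basis of $W_l$. A linear functional with $|\ell(y)|\le c\,U(y)^{1/2}$ on $W_l$ satisfies $\sum_\alpha\ell(y^\alpha)^2\le c^2$. Applying this to (3) and (4), we get
$$\dim W_l=\sum_\alpha U(y^\alpha)\le(2+4+16)\,\eta^2\operatorname{tr}D\le33\,C_1^2\,l^{-3/2}\sum_ia_i .$$
Summation over $l$ completes the proof. ∎

### 3.3 Proof of the main theorem

Four more lemmas reduce the general case to Theorem 2. Their proofs are in the supplementary material.

**Lemma 2.** *For every $\beta$ there is $\beta'\in(-1,1)^E$ such that $n(H(\beta'))\ge n(H(\beta))$ and, with the lengths defined by $\beta'$,*
$$\sum_{e\in E(K)}s_e\ge|E(K)|-|V(K)|\quad\text{for every subgraph }K.\tag{5}$$

**Lemma 3.** *If (5) holds, there is a set $S_0$ of at most $\nu_1(G)$ vertices such that $G-S_0$ has a cluster decomposition.*

**Lemma 4.** *Let $R=402$ and $\Lambda=300R^3\nu_1(G)$. If $G$ has a cluster decomposition, there is a set $S_1$ of at most $\Lambda$ vertices with the following property. The graph $G-S_1$ has a cluster decomposition, and masses of total at most $2\Lambda$, for which every cycle has weight at least $R$.*

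**Lemma 5.** *There is a set $S$ of at most $18\nu_2(G)$ vertices such that $\nu_1(G^*)\le19\nu_2(G)$, where $G^*$ is the union of the components of $G-S$ with at least two independent cycles.*

*Proof of Theorem 1.* Apply Lemmas 2, 3 and 4 in turn, and then (1) and Theorem 2. For every graph and every $\beta$, this gives
$$n(H_G(\beta))\le\big(1+300R^3(1+2C_0)\big)\,\nu_1(G).\tag{6}$$
Now take $S$ and $G^*$ from Lemma 5. The other components of $G-S$ contribute positive definite blocks, so (1) gives $n(H_G)\le18\nu_2(G)+n(H_{G^*})$. Applying (6) to $G^*$ proves the upper bound.

For the lower bound, choose $\nu_2(G)$ disjoint connected subgraphs $K$ with $|E(K)|>|V(K)|$. Put $\beta_e=t$ on their edges and $\beta_e=0$ elsewhere. Then $H$ is block diagonal. Its quadratic form on the indicator vector of $V(K)$ equals $|V(K)|-\frac{2t}{1+t}|E(K)|$, which is negative for $t$ close to one. ∎

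## 4 Application to graphs without short cycles

On a graph of large girth, the Bethe free energy is locally strictly convex in all but a small fraction of the directions, whatever the degrees and interactions are.

**Corollary 1.** *If $G$ has girth $g$, then $n(\nabla^2F)\le CN/g$ on $L(G)$. At points where $\beta_e^2\le35/36$ for all $e$, we have $n(\nabla^2F)=O(N/g^2)$ with an absolute constant.*

*Proof.* The first claim follows from $\nu_2(G)\le N/g$. For the second we may assume $g\ge402$, since $n(H)\le N$. Every edge has length at least $1/36$, so single vertices form a cluster decomposition. Apply Theorem 2 with $a_i=(402/g)^2$. ∎

At a fixed point, $|\beta_e|\le\tanh|J_e|$ [3, Lemma 3]. The second bound therefore holds at all fixed points of models with $|J_e|\le2.4$ on every edge.

Without such a restriction, the order $N/g$ is optimal. Take $k$ copies of two $g$-cycles sharing one vertex, and connect the copies by $k-1$ bridges. This graph has girth $g$, and $\mathrm{ind}\ge k>N/(2g)$.

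**Example 2.** There are arbitrarily large cubic graphs with girth of order $\log N$ [14]. If deleting $k$ vertices from a cubic graph leaves at most one cycle per component, then $3N/2-3k\le N-k$. Thus $\mathrm{del}(G)\ge N/4$. For these graphs the deletion bound is linear in $N$, whereas Corollary 1 gives $\mathrm{ind}(G)=O(N/\log N)$.

## 5 Application to the spectrum of the universal cover

Let $G$ be connected, and let $X$ be a real symmetric matrix with $X_{ij}=0$ for distinct nonadjacent $i,j$. Copying its entries to the universal covering tree of $G$ gives a bounded self-adjoint operator $\tilde X$.

**Corollary 2.** *At most $C\nu_2(G)$ eigenvalues of $X$ lie below $\inf\operatorname{Spec}\tilde X$, and at most $C\nu_2(G)$ lie above $\sup\operatorname{Spec}\tilde X$. For some $X$, at least $\nu_2(G)$ eigenvalues lie below $\inf\operatorname{Spec}\tilde X$.*

*Proof.* We use the standard Green function identities on a tree (see [5, Section 2]). For $z<\inf\operatorname{Spec}\tilde X$, let $\Gamma=(\tilde X-z)^{-1}$. Its entries at a vertex or along an edge depend only on the image in $G$. Put $g_i=\Gamma_{ii}>0$ and $\beta_{ij}=\Gamma_{ij}/\sqrt{g_ig_j}\in(-1,1)$.

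The inverse of the $2\times2$ block of $\Gamma$ on an edge is a Schur complement of $\tilde X-z$. Its off-diagonal entry is $X_{ij}$, since no other path of the tree joins the two ends. Hence $\sqrt{g_ig_j}\,X_{ij}=-\beta_{ij}/(1-\beta_{ij}^2)$. The diagonal entries of $(\tilde X-z)\Gamma=I$ then give $g_i(X_{ii}-z)=H(\beta)_{ii}$. Thus $X-z$ is congruent to $H(\beta)$.

Apply Theorem 1 and let $z$ increase to $\inf\operatorname{Spec}\tilde X$. For the upper end of the spectrum, use $-X$.

For the last claim, take $X=H(\beta)$ with $n_-(X)\ge\nu_2(G)$. On vectors supported in a finite subtree $T$, the form of $\tilde X$ dominates $H_T$, which is positive definite. So $\tilde X\ge0$. ∎

In particular, at most $C\nu_2(G)$ adjacency eigenvalues of a connected graph exceed the spectral radius of its universal cover.

## 6 Concluding remarks

For binary pairwise models, disjoint copies of the smallest obstruction to convexity account for the maximal Morse index up to a constant factor. The constant given by our proof is very large. We do not know whether the factor two in Example 1 is the worst case.

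The proof uses that each edge is described by a single correlation coefficient. For multinomial models and general factor graphs these coefficients become matrices, and we leave the corresponding question open.

---

# Supplementary Material

## A Proof of Lemma 1

We grow a tree around $i$ and test (2) against a function that is damped before any cycle closes. The estimates are of Agmon type [15], and the gradual increase of the potential imitates the absorbing layers of numerical analysis [16].

**Step 1: Construction of the tree.**
We build a rooted tree of *nodes*. A node $B$ consists of a cluster with root $o_B$, an entry vertex $v_B$ in that cluster, and numbers $\tau_B\ge0$ and $r_B\in(0,1]$. The initial node has $v_B=i$, $\tau_B=0$ and $r_B=1$.

Call $B$ *inner* if $\tau_B<198$, and *outer* otherwise. For an inner node put $\kappa_B=\omega_B=0$. For an outer node put
$$\kappa_B=200/r_B,\qquad\omega_B=\min\{\sqrt{A(o_B)},\,1/\kappa_B\}.$$
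The *stop* of an outer node is the first vertex $k$ on the forest path from $v_B$ to $o_B$ with $\sqrt{A(k)}\ge1/\kappa_B$, if one exists. The *active* vertices of a node are those reached from $v_B$ by a forest path avoiding $e$ and the stop. There are none if $v_B$ is the stop.

For each link $kk'$ with $k$ active in $B$, except the link by which $B$ was entered, create a child $B'$ with
$$v_{B'}=k',\qquad\tau_{B'}=\tau_B+w(\mathrm{top}\,\sigma),\qquad r_{B'}=r_B-\omega_B,$$
where $\sigma$ is the forest path from $v_B$ to $k$.

At each step $\tau$ increases by at most one, and $r_{B'}\ge\frac{199}{200}r_B$. The active vertices of an outer node satisfy $\sqrt A\le\omega_B$, so there the increase of $\tau$ is at most the decrease of $r$. It follows that $\tau_B<200$ for all nodes.

**Claim.** *No cluster occurs in two nodes.*

Otherwise, choose two such nodes at minimum distance in the tree of nodes. The links between them, joined by forest paths, form a cycle of $G$ with one piece in each cluster visited. Set aside the pieces in the repeated cluster and in the lowest common ancestor of the two nodes. Every other piece contributes an increment of $\tau$ on the way to one of the two nodes. The cycle therefore has weight less than $200+200+2$, a contradiction.

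The active vertices and the stops thus form a finite tree $T\subset G$. It contains every edge at an active vertex except $e$, and it does not contain the other end of $e$. The stops are leaves and lie in distinct clusters.

Direct the edges $f$ of $T$ away from $i$, with origin $o(f)$ and terminus $t(f)$. By changing signs of coordinates in $T\setminus\{i\}$, we may assume $\beta_f\ge0$ on $T$. This affects neither (2) nor the conclusion.

**Step 2: The test function.**
For $k$ active in $B$, put $P_k=(\lambda+\kappa_B^2)D_k$. Set $p_k=\infty$ at stops, and define recursively
$$p_k=P_k+\sum_{o(f)=k}\frac{\beta_f^2}{s_f+1/p_{t(f)}}\quad(k\text{ active}),\qquad u_i=1,\qquad u_{t(f)}=\frac{\beta_fu_{o(f)}}{1+s_fp_{t(f)}}.$$
Then $u$ vanishes at the stops. Extend it by zero outside $T$, and put $p=p_i$. Define *currents* by $c_i=p$ and $c_{t(f)}=(\beta_fu_{o(f)}-u_{t(f)})/s_f$. Both $u$ and $c$ are nonnegative, and at active vertices
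$$c_k=p_ku_k=P_ku_k+\sum_{o(f)=k}\beta_fc_{t(f)}.\tag{7}$$

Define the *energy* of a node by
$$\mathcal E_B=\sum_{k\text{ active in }B}\Big(P_ku_k^2+\sum_{o(f)=k}s_fc_{t(f)}^2\Big).$$
Multiplying (7) by $u_k$ gives
$$u_kc_k=P_ku_k^2+\sum_{o(f)=k}\big(s_fc_{t(f)}^2+u_{t(f)}c_{t(f)}\big).$$
Hence $u_kc_k$ is the total energy at and beyond $k$. In particular, $\sum_B\mathcal E_B=p$.

We have $(H_fu)_{o(f)}=\beta_fc_{t(f)}$ and $(H_fu)_{t(f)}=-c_{t(f)}-u_{t(f)}$. Together with (7), this yields, for all $y$,
$$(H_ey)_i+(1+p)y_i=u^T(H+\lambda D)y+\sum_B\kappa_B^2\sum_{k\text{ active in }B}D_ku_ky_k+\sum_{k\text{ stop}}c_ky_k.\tag{8}$$

**Step 3: Two elementary estimates.**
Write $u_B$ and $c_B$ for the values at $v_B$. Let $B$ be a noninitial node. Suppose that $k$ and $k'$ lie in this order on the part in $T$ of the path from $v_B$ to $o_B$, at distance at most $\rho$ along it. By (C1), $\prod\beta_f^2\ge1/2$ along this path. Using (7), the identity $u_{t(f)}=\beta_fu_{o(f)}-s_fc_{t(f)}$ and the Cauchy–Schwarz inequality, we get
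$$c_k\le\sqrt2\,c_B,\qquad u_k\le\sqrt2\big(u_{k'}+\sqrt{\rho\,\mathcal E_B}\big).\tag{9}$$

Next, fix a node $B^\circ$, and let $B$ range over its descendants exactly six generations later. For an edge $f$ on a path from $v_{B^\circ}$ to some $v_B$, equation (7) and positivity give
$$c_{t(f)}^2\ge\sum_{B\text{ beyond }f}c_B^2\prod_{f'\text{ between }t(f)\text{ and }v_B}(1-s_{f'}).$$
Multiply by $s_f$ and sum over $f$. The coefficient of $c_B^2$ telescopes to $1-\prod(1-s_f)$, where the product runs over the path from $v_{B^\circ}$ to $v_B$. By (C2), this coefficient is at least $1-\exp(-1/6)>1/7$. So $\sum_Bc_B^2$ is at most seven times the energy of $B^\circ$ and its next five generations.

Put
$$\mathcal E(t)=\sum_{\tau_B\ge t}\mathcal E_B,\qquad\mathcal S=\sum_{\tau_B\ge192}\mathcal E_B/r_B^2 .$$
A node with $\tau_B\ge t\ge6$ has a sixth ancestor, at which $\tau\ge t-6$. When we sum the preceding bound over these ancestors, each energy is counted at most six times. Also, $r^{-2}$ grows by a factor less than two over six generations. Therefore
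$$\sum_{\tau_B\ge t}c_B^2\le42\,\mathcal E(t-6)\quad(t\ge6),\qquad\sum_{B\text{ outer}}c_B^2/r_B^2\le84\,\mathcal S.\tag{10}$$

**Step 4: Decay through the inner nodes.**
Let $B$ be inner and noninitial, and let $k$ lie on the path from $v_B$ to $o_B$. Put $\rho=\lambda^{-1/2}$. List $k$ and its successive ancestors until the sum of their values $s(\cdot)$ first reaches $\rho$. This happens because $s(o_B)=1$.

The listed vertices are within distance $\rho$ of $k$, and their entries of $D$ sum to at least $\rho A(k)$. So one of them has $u^2\le\mathcal E_B/(\lambda\rho A(k))$. Applying (9) with this vertex, and separately with $o_B$, gives
$$u_k\le2\sqrt{2\mathcal E_B}\,\min\left\{\frac{\lambda^{-1/4}}{w(k)},\ \frac1{w(o_B)}\right\}.\tag{11}$$

For $0\le\alpha<w(o_B)$, let $k(\alpha)$ be the first vertex on the path from $v_B$ to $o_B$ with $w>\alpha$. Every child $B'$ with $\tau_{B'}-\tau_B>\alpha$ lies beyond $k(\alpha)$ in $T$. Hence
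$$\sum_{B'\text{ child of }B}(\tau_{B'}-\tau_B)\,u_{B'}c_{B'}\le\int_0^{w(o_B)}u_{k(\alpha)}c_{k(\alpha)}\,d\alpha\le8\lambda^{-1/8}\sqrt{\mathcal E_B}\,c_B.\tag{12}$$
For the last inequality we used $c_k\le\sqrt2c_B$, the first bound in (11) for $\alpha\ge\lambda^{-1/8}w(o_B)$, and the second bound for smaller $\alpha$.

Let $6\le t\le196$, and sum (12) over the nodes with $t\le\tau_B<t+2$. On the way to any node with $\tau\ge t+2$, the increments of $\tau$ made at these nodes total at least one. The sum of the left sides is thus at least $\mathcal E(t+2)$. By (10),
$$\mathcal E(t+2)\le8\lambda^{-1/8}\sqrt{42\,\mathcal E(t)\,\mathcal E(t-6)}\le52\lambda^{-1/8}\mathcal E(t-6).$$
Using this for $t=6,14,\dots,190$, we obtain
$$\mathcal E(192)\le52^{24}\lambda^{-3}p.\tag{13}$$

**Step 5: Absorption in the outer nodes.**
Every outer node satisfies $\kappa_B\omega_Bu_B\le3\sqrt{\mathcal E_B}$. Indeed, $\kappa_B\omega_B\le1$. If $B$ has a stop, apply (9) with $k=v_B$, with $k'$ the stop and with $\rho=1/2$. Otherwise take $k'=o_B$ and use $\kappa_B^2A(o_B)u_{o_B}^2\le\mathcal E_B$.

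Since $\omega_B\le r_B/200$, we have $(r_B-\omega_B)^{-2}-r_B^{-2}\le3\omega_Br_B^{-3}$. Writing each $r^{-2}-1$ as the sum of these increments over outer ancestors, and using (10), we find
$$\begin{aligned}\mathcal S&\le\mathcal E(192)+\sum_{B\text{ outer}}\frac{3\omega_B}{r_B^3}u_Bc_B\\&\le\mathcal E(192)+\frac9{200}\sum_{B\text{ outer}}\frac{\sqrt{\mathcal E_B}\,c_B}{r_B^2}\le\mathcal E(192)+\frac{9\sqrt{84}}{200}\mathcal S .\end{aligned}$$
The last coefficient is less than $1/2$. By (13), $\mathcal S\le2\cdot52^{24}\lambda^{-3}p$.

**Step 6: Final step.**
We bound the three terms on the right of (8) by the Cauchy–Schwarz inequality.

* Since $\lambda u^TDu\le p$, assumption (2) bounds the first term by $\lambda^{-3/2}\sqrt p\,\|y\|_*$.
* The second term is at most $(\sum_B\kappa_B^2\mathcal E_B)^{1/2}\|y\|_*\le200\sqrt{\mathcal S}\,\|y\|_*$.
* The stops lie in distinct clusters, so the third term is at most $(\sum_{k\text{ stop}}c_k^2/A(k))^{1/2}\|y\|_*$. By (9) and (10), the sum here is at most $2\sum_B\kappa_B^2c_B^2\le168\cdot200^2\,\mathcal S$.

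The bound on $\mathcal S$ now proves the lemma. ∎

## B Proof of Lemma 2

The rescaling below comes from the variance equations of Gaussian belief propagation (see [5, (1.1)]).

**Step 1: Rescaling.**
The map $\beta\mapsto z=\beta/(1-\beta^2)$ is a bijection from $(-1,1)$ to $\mathbb R$. For $g\in(0,1]^V$, define $\beta^g$ by multiplying each $z_{ij}$ by $\sqrt{g_ig_j}$. Then
$$\operatorname{diag}(g)^{1/2}H(\beta)\operatorname{diag}(g)^{1/2}=H(\beta^g)+\operatorname{diag}(r(g)),\qquad r_i(g):=g_iH(\beta)_{ii}-H(\beta^g)_{ii}.$$
The set of $g$ with $r(g)\ge0$ contains $g=1$. It is compact, since $g_i\ge1/H(\beta)_{ii}$ on it. Choose $g$ in this set minimizing $\sum_ig_i$, and put $\beta'=\beta^g$ and $b_e=(\beta'_e)^2$. The displayed identity gives $n(H(\beta'))\ge n(H(\beta))$.

**Step 2: The matrix $H(b)$ is positive semidefinite.**
Suppose not. The off-diagonal entries of $H(b)$ are nonpositive, so it has an eigenvector $\kappa\ge0$ with eigenvalue $-\mu<0$. Replace $g_i$ by $g_i(1-\epsilon\kappa_i)$. Using
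$$z\frac{d}{dz}\frac{\beta^2}{1-\beta^2}=\frac{2\beta^2}{1-\beta^4},$$
we find at $\epsilon=0$ that
$$\frac{dr_i}{d\epsilon}=-\kappa_ir_i-(H(b)\kappa)_i=\kappa_i(\mu-r_i).$$
If $\kappa_i>0$, either $r_i$ or its derivative is positive. If $\kappa_i=0$, then $g_i$ is unchanged and $H(\beta^g)_{ii}$ does not increase. Thus $r\ge0$ persists for small $\epsilon>0$, contradicting minimality.

**Step 3: Proof of (5).**
The Perron–Frobenius theorem, applied to each irreducible block, gives a positive vector $\phi$ with $H(b)\phi\ge0$. Put
$$x_{j\to i}=\frac{b_{ij}(\phi_j-b_{ij}\phi_i)}{1-b_{ij}^2}.$$
Then $\sum_jx_{j\to i}\le\phi_i$, and
$$x_{i\to j}=b_{ij}(\phi_i-x_{j\to i})\ge b_{ij}\sum_{k\ne j}x_{k\to i}.$$
If $x_{i\to j}<0$, then $\phi_i<\phi_j$ and some $x_{k\to i}$ is negative. Repeating this would give infinitely many distinct values of $\phi$. Hence all the $x$'s are nonnegative. Moreover,
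$$\frac{x_{j\to i}}{\phi_i}+\frac{x_{i\to j}}{\phi_j}\ge\frac{2b_{ij}}{1+b_{ij}}\ge b_{ij}.$$
Summing over the edges of $K$ gives $\sum_{e\in E(K)}b_e\le|V(K)|$, which is (5). ∎

## C Proof of Lemma 3

A *thread* is a path, possibly closed, whose ends have degree at least three and whose interior vertices have degree two. We dismantle $G$ by repeatedly using the first applicable rule below.

* **(a)** Remove a vertex of degree at most one. Call its edge, if any, *peeled*.
* **(b)** If a component is a cycle, remove one of its vertices and put it in $S_0$.
* **(c)** Choose a thread of length at least $1/3$. Remove an edge $e$ of it such that both parts of the thread from $e$ to an end, including $e$, have length at least $1/6$. Call $e$ *cut*.

Rule (c) is available whenever the graph is nonempty and the other rules are not. Indeed, a component $K$ then has excess $r=|E(K)|-|V(K)|\ge1$. It has at most $2r$ vertices of degree at least three, so it consists of at most $3r$ threads. By (5), its total length is at least $r$.

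After (b) or (c), rule (a) removes the remaining edges of the cycle or thread. In particular, the cycles used in (b) are disjoint, so $|S_0|\le\nu_1(G)$. Every edge of $G-S_0$ is peeled or cut, and the peeled edges form a forest.

A path of $G-S_0$ with two cut edges has length at least $1/6$. To see this, take a subpath whose end edges $e,e'$ are cut and whose other edges are peeled, with $e$ removed before $e'$. No interior edge can be peeled while the subpath is intact, so it is intact just before $e$ is cut. Since $e'$ is not on the thread of $e$, the subpath follows that thread from $e$ to one of its ends.

Root each tree of peeled edges in $G-S_0$, and let $\operatorname{dep}(k)$ be the length of the path from $k$ to the root. Discard the peeled edges whose ends have different values of $\lfloor2\operatorname{dep}\rfloor$. The remaining trees, rooted at their tops, are the clusters. They satisfy (C1).

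A path of length less than $1/6$ has at most one cut edge. The rest of it consists of at most four paths on which $\operatorname{dep}$ is monotone, and each of these contains at most one discarded edge. So the path has at most five links, which proves (C2). ∎

## D Proof of Lemma 4

The combination of duality with a count of intersecting pairs is modeled on Alon's argument for $d$-intervals [17]. We use the Motzkin–Straus theorem [18] in the following form: two independent, identically distributed random cycles of $G$ share a vertex with probability at least $1/\nu_1(G)$. We may assume that $G$ has a cycle.

**Step 1: A fractional statement.**
A *marked cycle* is a pair $(\gamma,X)$, where $X$ is a set of at most $R$ pieces of the cycle $\gamma$.

**Claim.** *There are $a,z\in\mathbb R_{\ge0}^V$, each of total $\Lambda$, such that every marked cycle satisfies*
$$\sum_{\sigma\in X}z(\sigma)+\sum_{\sigma\notin X}\sqrt{A(\mathrm{top}\,\sigma)}\ge2R,\qquad\text{where }z(\sigma):=\sum_{k\in\sigma}z_k.\tag{14}$$

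The left side is continuous and concave in $(a,z)$. If the claim fails, the minimax theorem gives a random marked cycle for which its expectation is less than $2R$ for all admissible $a,z$. Concentrating $z$ at one vertex $k$ gives
$$\Pr(k\text{ lies on a marked piece})\le2R/\Lambda.\tag{15}$$

Let $a$ maximize $\Psi(a)=\mathbb E\sum_{\sigma\notin X}\sqrt{A(\mathrm{top}\,\sigma)}$ among masses of total $\Lambda$, so that $\Psi(a)<2R$. For an unmarked piece put $\omega(\sigma)=\sqrt{A(\mathrm{top}\,\sigma)}$. This is almost surely positive. Otherwise, moving a fraction $\epsilon$ of the mass to the top of such a piece would gain order $\sqrt\epsilon$ and lose $O(\epsilon)$.

The derivative of $\Psi$ in the direction $\Lambda\delta_k-a$ is nonpositive. This says that
$$\mathbb E\sum_{\sigma\notin X,\ \mathrm{top}\,\sigma\succeq k}\frac1{\omega(\sigma)}\le\frac{\Psi(a)}\Lambda\le\frac{2R}\Lambda,\tag{16}$$
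where $j\succeq k$ means that $j$ is $k$ or an ancestor of $k$.

Call a marked cycle *good* if $\sum_{\sigma\notin X}\omega(\sigma)\le4R$. By Markov's inequality, this has probability at least $1/2$. Put $\omega(\sigma)=4R$ for marked pieces. On a good cycle every piece has $\omega\le4R$, and the sum of $\omega$ over all pieces is at most $8R^2$.

Take two independent samples. If both are good and the cycles meet, then two pieces $\sigma,\sigma'$ meet, one from each sample. There are two cases.

*Case 1: both pieces are marked.* The top of one lies on the other. By (15), this case has probability at most $4R^2/\Lambda$.

*Case 2: one piece is unmarked.* After possibly exchanging the samples, $\sigma'$ is unmarked and $\omega(\sigma')\le\omega(\sigma)$. Since the pieces meet, $\mathrm{top}\,\sigma'\succeq k$ for an end $k$ of $\sigma$. For given $\sigma$, (16) bounds the expected number of such $\sigma'$ by $4R\,\omega(\sigma)/\Lambda$. This case therefore has probability at most $2\cdot8R^2\cdot4R/\Lambda=64R^3/\Lambda$.

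Conditioned on both being good, the samples are still independent and identically distributed. They meet with probability at most $4\cdot68R^3/\Lambda<1/\nu_1(G)$. This contradiction proves the claim.

**Step 2: Deleting vertices.**
Consider the forest paths with $z(\sigma)\ge1$. Repeatedly choose one whose top is deepest, put that top in $S_1$, and discard all paths through it. Every remaining path that meets the chosen one contains its top, so the chosen paths are disjoint. Hence $|S_1|\le\Lambda$, and $S_1$ meets all the paths considered.

Let $\gamma$ be a cycle avoiding $S_1$. Mark its $R$ pieces with the largest values of $A(\mathrm{top}\,\sigma)$, or all pieces if there are fewer. Each piece has $z(\sigma)<1$, so (14) gives $\sum_{\sigma\notin X}\sqrt{A(\mathrm{top}\,\sigma)}\ge R$. If all these terms are at most one, then $\gamma$ has weight at least $R$. Otherwise each of the $R$ marked pieces contributes one to the weight, with the same conclusion.

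Finally, restrict the forest to $G-S_1$, and root its trees at their tops. Conditions (C1) and (C2) persist, as do the pieces of surviving cycles and their tops. Keep the surviving masses, and add mass one at each surviving parent of a deleted vertex. A surviving vertex either has the same value of $A$ as before, or now has $A\ge1$. Thus $w$ does not decrease, and the total mass is at most $2\Lambda$. ∎

## E Proof of Lemma 5

Let $Z_1,\dots,Z_\nu$ be disjoint cycles, with $\nu=\nu_1(G)$, and let $T$ consist of one vertex from each. Let $k$ be the maximum number of vertex-disjoint paths that each join two distinct vertices of $T$. Gallai's theorem [19] states that some set $S$ of at most $2k$ vertices meets every such path.

We first show that $k\le9\nu_2(G)$. Take $k$ disjoint paths of this kind and choose a starting end for each. A path starting on $Z_i$ contains a subpath $Q_i$ from $Z_i$ to another cycle $Z_{f(i)}$ that meets the cycles only at its ends. The graph on the $k$ starting indices with edges $\{i,f(i)\}$ is 3-colorable, since none of its subgraphs has more edges than vertices. So there is a set $\mathcal I$ of at least $k/3$ starting indices with $f(\mathcal I)\cap\mathcal I=\emptyset$. The subgraphs $Z_i\cup Q_i$ for $i\in\mathcal I$ are disjoint.

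Suppose that $d\ge1$ of them end on the cycle $Z_j$. If $d=1$, add $Z_j$ to that subgraph. If $d\ge2$, join them in pairs by disjoint arcs of $Z_j$ between consecutive endpoints. In either case we obtain at least $d/3$ disjoint connected subgraphs with two independent cycles. Summing over $j$ gives $\nu_2(G)\ge k/9$, and hence $|S|\le18\nu_2(G)$.

At least $\nu-|S|$ of the cycles $Z_i$ survive in $G-S$, and they lie in distinct components. The graph $G^*$ has at most $\nu_2(G)$ components, so at least $\nu-|S|-\nu_2(G)$ of these cycles lie outside it. By the maximality of $\nu$,
$$\nu_1(G^*)\le|S|+\nu_2(G)\le19\nu_2(G).\qquad∎$$
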